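# MAX NAE-SAT Is Harder to Approximate Than MAX SAT, Assuming the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

In MAX NAE-SAT we are given weighted clauses of arbitrary lengths, and we seek a truth assignment maximizing the weight of the clauses that contain both a true and a false literal. Asano and Williamson obtained their best conjectured guarantee for MAX SAT by combining an algorithm for this problem with non-linear LP rounding. We show that such a combination gains something even when the MAX NAE-SAT algorithm is optimal.

We first prove that the standard semidefinite relaxation of MAX NAE-SAT has integrality ratio at most .8396, even without negated variables. The previous upper bound was .8734, and the best conjectured performance guarantee is .8279. We then prove that the integrality ratio of MAX SAT is strictly larger than that of MAX NAE-SAT. Hence, assuming the Unique Games Conjecture, some performance guarantee is achievable for MAX SAT in randomized polynomial time but is NP-hard to achieve for MAX NAE-SAT. The difference we prove is small, $4\cdot10^{-7}$, and we do not obtain a new numerical guarantee for MAX SAT.

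## 1 Introduction

An instance of MAX SAT consists of clauses $C$ with weights $w(C)>0$, each clause being a set of literals on distinct boolean variables. A clause is satisfied if it has a true literal, and the goal is to maximize the satisfied weight. In MAX NAE-SAT, clauses have at least two literals, and a clause is satisfied if its literals are not all equal. MAX SET SPLITTING is the special case of MAX NAE-SAT without negations. No bound is placed on clause length.

Adding one new variable, standing for "false", to every clause reduces MAX SAT to MAX NAE-SAT without loss. Algorithms for MAX SAT have often been designed through this reduction. Zwick [18] gave an algorithm for MAX NAE-SAT with conjectured guarantee .7977. Asano and Williamson [2] combined it with a variant of the LP rounding of Goemans and Williamson [12], reaching a conjectured .8331 for MAX SAT. Avidor, Berkovitch, and Zwick [3] raised the two conjectured guarantees to .8279 and .8434. Recently Deng [9] proved a guarantee of 5/6 for MAX SAT.

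On the negative side, Håstad's bound of 7/8 [13] applies to both problems. Under the Unique Games Conjecture (UGC), Brakensiek, Huang, Potechin, and Zwick lowered it to .8739 for MAX NAE-SAT [6], and then to .8734 for MAX SAT [8], and thus for both. Figure 1 collects these results.

| | MAX NAE-SAT | MAX SAT |
|---|---|---|
| conjectured guarantees | .7977 [18], .8279 [3] | .8331 [2], .8434 [3] |
| earlier upper bounds | .8739† [6], .8734† [8] | .8734† [8] |
| this paper | at most .8396† | strictly above MAX NAE-SAT† |

Figure 1: Bounds on the best performance guarantee. † marks dependence on UGC.

These results leave open whether the gain found by Asano and Williamson reflects a real difference between the problems, or only a weakness of the known MAX NAE-SAT algorithms. We show that the difference is real. The closest earlier result of this kind is the separation of MAX 2-AND, MAX DI-CUT, and MAX CUT in [7].

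To state our results we recall the standard relaxation. It has a unit vector $\boldsymbol v_0$ and a unit vector $\boldsymbol v_i$ for each variable; the negated variable has vector $-\boldsymbol v_i$. For each clause it has a distribution on signs $\xi_i=\pm1$ for the literals, with $-1$ meaning true, such that
$$E\,\xi_i=\boldsymbol v_0\cdot\boldsymbol v_i,\qquad E\,\xi_i\xi_j=\boldsymbol v_i\cdot\boldsymbol v_j .$$
It maximizes $\sum_C w(C)z_C$, where $z_C$ is the probability that this distribution satisfies $C$. Let $\alpha_{\rm SAT}$, $\alpha_{\rm NAE}$, and $\alpha_{\rm SS}$ denote the infimum, over all instances of the respective problem, of the optimum divided by the value of the relaxation. We prove, with no complexity assumption, that
$$\alpha_{\rm NAE}\le\alpha_{\rm SS}\le .8396\qquad\text{and}\qquad \alpha_{\rm SAT}\ge\alpha_{\rm NAE}+4\cdot10^{-7}. \tag{1}$$

For bounded clause length, any ratio below the integrality ratio is achievable in randomized polynomial time [17], and under UGC any ratio above it is NP-hard [16]. Both statements extend to unbounded length (see also [6]). For the algorithm, ignore the clauses longer than a large constant $K$, and afterwards flip each variable independently with small probability $\varepsilon$. A satisfied short clause survives with probability at least $1-2\varepsilon$, and a long clause is satisfied with probability at least $1-2(1-\varepsilon)^K$. So (1) has the following consequence.

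**Corollary 1.1** Assume UGC.

1. It is NP-hard to approximate MAX NAE-SAT or MAX SET SPLITTING within any constant larger than .8396.
2. There is a constant $r$ such that MAX SAT has a randomized polynomial-time $r$-approximation algorithm, while approximating MAX NAE-SAT within $r$ is NP-hard.

A proof of UGC has been announced [15]; we keep it as an explicit hypothesis.

Our upper bound plays clauses of length 2 against clauses of length 13. For the separation, we add a Gaussian perturbation to non-linear LP rounding. This achieves ratio .84 on every clause, except for certain clauses of lengths 2 and 3. We then show that an optimal rounding for MAX NAE-SAT, which we cannot describe, must beat its own guarantee on those exceptional clauses. Since $.8396<.84$, a mixture of the two improves on every clause.

If the conjectured guarantees of [3] are correct, our upper bound also determines $\alpha_{\rm NAE}$ to within .012 and shows that the true difference in (1) is at least .0038.

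Section 2 proves the upper bound. Section 3 analyzes the perturbed LP rounding, and Section 4 combines the two.

## 2 An Upper Bound for MAX NAE-SAT

**Theorem 2.1** $\alpha_{\rm NAE}\le\alpha_{\rm SS}\le .8396$.

A *configuration* $(R,z)$ comes from a distribution on $\{\pm1\}^k$: here $R_{ij}=E\,\xi_i\xi_j$, and $z$ is the probability that the signs are not all equal. Let $x_1,\dots,x_k$ be jointly Gaussian standard vectors in $\mathbb R^n$ with $E\,x_ix_j^T=R_{ij}I$. For a measurable $f:\mathbb R^n\to[-1,1]$, put
$$\mathrm{val}_f(R)=1-E\prod_i\frac{1+f(x_i)}2-E\prod_i\frac{1-f(x_i)}2 .$$

We use two lemmas. The first is a standard discretization in the manner of Feige and Schechtman [11]. We need it again in Section 4.

**Lemma 2.2** For finitely many configurations $(R^j,z_j)$ and weights $w_j\ge0$,
$$\sup_{n,f}\sum_j w_j\,\mathrm{val}_f(R^j)\ge\alpha_{\rm SS}\sum_j w_jz_j .$$
The same holds with $\alpha_{\rm NAE}$ in place of $\alpha_{\rm SS}$ when the supremum is restricted to odd $f$.

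**Proof:** Assume $\sum w_j=1$, and fix $0<\varepsilon\ll\eta$. Partition the unit sphere of $\mathbb R^n$ into finitely many cells of diameter at most $\varepsilon$, and choose a representative in each. Create $L$ variables for each cell.

Generate a clause as follows. Choose $j$ with probability $w_j$, and sample $x_1,\dots,x_k$ according to $R^j$. For each $i$, take a uniformly random variable of the cell containing $x_i/\|x_i\|$. Discard the clause if a variable repeats, or if the Gram matrix $R'$ of the representatives differs from $R^j$ by more than $3\varepsilon$ in some entry. For large $n$ and $L$, the discarded weight is at most $\eta$.

Given an assignment, let $f(x)$ be the average sign of the variables in the cell of $x/\|x\|$. The assignment has value at most $\sum w_j\mathrm{val}_f(R^j)$.

For the relaxation, give each variable $\sqrt{1-\eta}$ times its representative plus $\sqrt\eta$ times a private orthogonal unit vector. Take $\boldsymbol v_0$ orthogonal to all of these. For a clause, use with probability $1-\eta$ the distribution defining $R^j$, multiplied by a uniform random sign. Otherwise use the distribution with density
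$$1+\frac{1-\eta}{\eta}\sum_{i<l}(R'_{il}-R^j_{il})\,\xi_i\xi_l$$
relative to the uniform one. This density is nonnegative because $\varepsilon\ll\eta$. The solution is feasible and has value at least $\sum w_jz_j-2\eta$. Letting $\eta\to0$ proves the first claim.

For the second, choose cells and representatives in antipodal pairs, and let the variables of a cell be the negations of those of the opposite cell. Then $f$ is odd. □

The second lemma bounds the whole distribution of a smoothed odd function. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Lemma 2.3** Let $f:\mathbb R^n\to[-1,1]$ be odd, and let $u(x)=E\,f\big((3x+2x')/\sqrt{13}\big)$, where $x'$ is a standard Gaussian vector. Then for standard Gaussian $x$ and $0\le v<1$,
$$\Pr[\,|u(x)|>v\,]\le 1-\tfrac23v-.0969v^3-.043v^5 .$$

**Proof:** Put $q=(1+u)/2$. Among $[0,1]$-valued functions with a given Gaussian mean, the indicator of a halfspace has the largest mean after a given translation, by the Neyman–Pearson lemma. Hence $\Phi^{-1}(q)$ is $\frac32$-Lipschitz; this well-known bound appears in [4].

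The set $\{u\le0\}$ has measure at least $1/2$. By the Gaussian isoperimetric inequality [5], the points at distance more than $r$ from such a set have measure at most $1-\Phi(r)$. Therefore $\Pr[q>\Phi(3r/2)]\le1-\Phi(r)$. Since $u$ is odd,
$$\Pr[\,|u|>v\,]\le1-\mathrm{erf}\big(\tfrac23\tau\big),\qquad \tau=\mathrm{erf}^{-1}(v).$$

From $\tau'=\frac{\sqrt\pi}2e^{\tau^2}$ we get $\tau^2\ge\frac\pi4v^2+\frac{\pi^2}{24}v^4$. The derivative of $\mathrm{erf}(\frac23\tau)$ with respect to $v$ is $\frac23e^{5\tau^2/9}$. Expanding and integrating,
$$\mathrm{erf}\big(\tfrac23\tau\big)\ge\tfrac23v+\tfrac{5\pi}{162}v^3+\tfrac{17\pi^2}{3888}v^5 .\qquad\square$$

**Proof of Theorem 2.1:** The first inequality is immediate. For the second we use two configurations:

- two signs with correlation $-9/13$, so that $z=11/13$;
- thirteen signs, of which one chosen uniformly differs from the rest, so that all correlations are $9/13$ and $z=1$.

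Symmetric configurations of the second kind are the conjectured worst cases for satisfied clauses in earlier work; see [6]. Give the two configurations weights $w$ and $1$.

For any $f$, define $u$ as in Lemma 2.3. Conditioning on the common Gaussian component shows that the weighted value of $f$ is
$$\frac w2\big(1-E\,u(x)u(-x)\big)+1-E\,\psi(u(x)),\qquad \psi(v)=\Big(\frac{1+v}2\Big)^{13}+\Big(\frac{1-v}2\Big)^{13}.$$
Replacing $f$ by its odd part replaces $u$ by its odd part. This does not decrease the first term, since $E\,u(x)u(-x)=\|u_{\rm even}\|_2^2-\|u_{\rm odd}\|_2^2$. It does not increase $E\,\psi(u)$, since $\psi$ is even and convex. So let $f$ be odd. Its value is then
$$\frac w2+1-2^{-12}+\int_0^1\big(wv-\psi'(v)\big)\Pr[\,|u|>v\,]\,dv. \tag{2}$$

Choose $w=\frac65\psi'(\frac56)=2.74556\ldots$. Since $\psi'(v)/v$ is increasing, $wv-\psi'(v)$ is nonnegative below $5/6$ and nonpositive above it. We may therefore stop the integral at $5/6$ and apply Lemma 2.3. The polynomial integrals $I_j=\int_0^{5/6}v^j(wv-\psi'(v))\,dv$ satisfy
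$$I_0\le.63091,\quad I_1\ge.30298,\quad I_3\ge.0997,\quad I_5\ge.0409 .$$
Thus the integral in (2) is at most $.41751$, and (2) is at most $2.79006$. On the other hand, $\frac{11}{13}w+1\ge3.32316$. The quotient is less than $.8396$, and Lemma 2.2 completes the proof. □

## 3 LP Rounding with a Gaussian Perturbation

### 3.1 The algorithm

Fix a feasible solution of the MAX SAT relaxation. A literal with vector $\boldsymbol v$ has LP value $y=(1-\boldsymbol v_0\cdot\boldsymbol v)/2$. Let
$$\lambda=1.04,\qquad a=\tfrac12e^{\lambda/2}=.84101\ldots,\qquad \tilde m(y)=ae^{-\lambda y},$$
and define
$$m(y)=\begin{cases}\tilde m(y)&\text{if } y\le\frac12,\\ 1-\tilde m(1-y)&\text{if } y\ge\frac12.\end{cases}$$
The function $1-m$ belongs to a family of LP rounding functions used by Asano [1]. Note that $m=\omega\tilde m$, where $\omega(y)=1$ for $y\le\frac12$ and $\omega(\frac12+h)=1-(e^{\lambda h}-1)^2$ for $h\ge0$.

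**Algorithm (1)** Draw a standard Gaussian vector. For each variable, take its inner product with the normalized component of $\boldsymbol v_i$ orthogonal to $\boldsymbol v_0$, and truncate the result to $[-1,1]$. Call this number $U_i$. Then set the variables false independently with probabilities
$$q_i=m(y_i)+\frac{s_iU_i}{\sqrt2},\qquad s_i=\sqrt{y_i(1-y_i)} . \tag{3}$$

If $s_i=0$, the second term is zero. Since $m(y)+m(1-y)=1$, Eq. (3) also holds for negated literals. Lemma 3.2 below shows that $.027\le q_i\le.973$. Rounding orthogonally to $\boldsymbol v_0$ comes from Lewin, Livnat, and Zwick [14], and truncated linear functions from Feige and Langberg [10].

Consider a clause with $k$ literals, ordered so that $y_1\ge\dots\ge y_k$. Under its local distribution, let $N$ be the number of true literals, and let $P_{ij}$ be the probability that literals $i$ and $j$ are both true. Put
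$$c_{ij}=P_{ij}-y_iy_j,\quad z=\Pr[N\ge1],\quad\bar z=1-z,\quad Y=\sum_i y_i,\quad X=Y-z .$$
Thus $X=E\max(N-1,0)$ measures how much the literals overlap. We call the clause *exceptional* if

- $k=2$ and $z-y_1>.005$, or
- $k=3$, $z-y_1>.14$, and $X<.08$.

**Theorem 3.1** Algorithm (1) satisfies every clause that is not exceptional with probability at least $.84z$.

### 3.2 Analysis

Let $Q=E\prod_i q_i$ be the probability that the clause is not satisfied. We must show
$$Q\le.16+.84\bar z. \tag{4}$$
We first collect some one-variable estimates. We then give one bound for lengths 3 to 7 and another for longer clauses.

**Lemma 3.2** For $0\le y\le1$ the following statements hold.

1. $.84(1-y)\le m(y)\le1-.84y$, $\ m(y)\le.842-.65y$, and $|m'(y)|\le.875$.
2. $1-y\le2.04\,m(y)^2$.
3. $m(y)+\sqrt{y(1-y)/2}\le.973$.
4. If $U,U'$ are the truncations to $[-1,1]$ of standard Gaussians with correlation $\rho$, then $E\,UU'\le\rho/2+.0161$ and $E\,U^4\le.43$.

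**Proof:** The function $m$ is continuously differentiable, convex on $[0,\frac12]$, and concave on $[\frac12,1]$.

For Part 1, on $[0,\frac12]$ the minimum of $m(y)/(1-y)$ is $a\lambda e^{1-\lambda}>.84$. On $[\frac12,1]$ the bound $m\ge.84(1-y)$ follows from the endpoints. The bound $m\le1-.84y$ follows by symmetry. The function $m+.65y$ is at most $a$ on $[0,\frac12]$, and its maximum on $[\frac12,1]$ is $.8394\ldots$. Finally, $|m'|\le a\lambda<.875$.

For Part 2, $(1-y)/m^2$ increases to $2$ on $[0,\frac12]$. For $y=\frac12+h$, the Taylor series gives
$$4m^2=(2-e^{\lambda h})^2\ge1-2.08h+.749h^3 .$$
This exceeds $(1-2h)/1.02$ by at least $.0196-.1193h+.749h^3$, which is positive for $h\ge0$.

For Part 3, the function has second derivative at most $a\lambda^2-\sqrt2<-\frac12$. At $y=.134$ its value is below $.9726$, and its derivative is below $.002$ in absolute value.

For Part 4, Hermite expansion gives $E\,UU'=\sum_{d\text{ odd}}b_d\rho^d$ with $b_d\ge0$ and
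$$b_1=(2\Phi(1)-1)^2,\qquad b_3=\tfrac23\varphi(1)^2,\qquad \sum_d b_d=1-2\varphi(1).$$
Use $\rho^3\le(1+3\rho)/4$, and $\rho^d\le(1+\rho)/2$ for $d\ge5$. The resulting line has slope $.50082\ldots$ and intercept $.01523\ldots$, so it lies below $\rho/2+.0161$ on $[-1,1]$. Also $E\,U^4=4\Phi(1)-1-8\varphi(1)<.43$. □

For $3\le k\le7$, define
$$Q_0=\Big(\prod_i m_i\Big)\Big(1+\frac14\sum_{i<j}\frac{c_{ij}}{m_im_j}\Big),\qquad m_i=m(y_i),$$
$$\epsilon_k(Y)=.00822(k-1)Y+.43\sum_{j=2,3}\binom k{2j}\Big(\frac{1.02Y}k\Big)^j,\qquad R_k(Y)=a^ke^{-\lambda Y}\epsilon_k(Y).$$
Maximizing each term $Y^je^{-\lambda Y}$ separately gives $R_3\le.00346$, and $R_k\le.06$ for $k\le7$.

The *completion* of a local distribution is obtained by making literal 1 true whenever $N=0$. It has $z=1$ and the same $X$, and it replaces $y_1$ by $y_1+\bar z$.

**Lemma 3.3** Let $3\le k\le7$.

1. $Q\le Q_0+R_k(Y)$.
2. Completion decreases $Q_0+R_k(Y)$ by at most $.84\bar z$.
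3. If $z=1$, then
$$Q_0+R_k(Y)\le\tfrac14a^{k-2}e^{-\lambda X}\big(H+.255kX+\epsilon_k(1+X)\big) \tag{5}$$
with $H=.829$. If moreover $y_1\ge.86$, we may take $H=.74$.

**Proof:** For Part 1, write $Q=(\prod m_i)\,E\prod(1+u_iU_i)$ with $u_i=s_i/(\sqrt2m_i)$, and expand. Terms of odd degree vanish by symmetry. The Gaussians underlying $U_i$ and $U_j$ have correlation $c_{ij}/(s_is_j)$, so Lemma 3.2 gives
$$u_iu_jE\,U_iU_j\le\frac{c_{ij}}{4m_im_j}+.0161\,u_iu_j .$$
By Hölder's inequality, a product of four or six of the $U_i$ has expectation at most $.43$. Since $u_i^2\le1.02y_i$, Maclaurin's inequality bounds the elementary symmetric polynomial of degree $2j$ in the $u_i$ by $\binom k{2j}(1.02Y/k)^j$. Together with $\prod m_i\le a^ke^{-\lambda Y}$, this proves Part 1.

The other parts use the following estimate. Let $z_j$ be the probability that literal $j$ is the first true literal. For $i<j$,
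$$c_{ij}=(1-y_i)P_{ij}-y_i(y_j-P_{ij})\le2.04\,m_im_jP_{ij}-y_iz_j,$$
because $1-y_i\le\sqrt{(1-y_i)(1-y_j)}$. Also $\sum_{i<j}P_{ij}=E\binom N2\le kX/2$, an inequality used in [9] as well. Hence
$$\frac14\sum_{i<j}\frac{c_{ij}}{m_im_j}\le.255kX-\Gamma,\qquad \Gamma=\frac14\sum_{i<j}\frac{y_iz_j}{m_im_j}. \tag{6}$$

For Part 2, let $\sigma=Y-y_1$. Completion lowers $m_1$ by at most $.875\bar z$, and it lowers each $c_{1j}$ by $\bar zy_j$.

By (6) applied to literals $2,\dots,k$, the coefficient of $m_1$ in $Q_0$ is at most $a^{k-1}e^{-\lambda\sigma}(1+.255(k-1)\sigma)$. This is at most $.7074$ for $k=3$, and at most $.6$ for $4\le k\le7$. The changes in the $c_{1j}$ contribute at most
$$\frac{\bar z}4a^{k-2}\sum_{j>1}y_je^{-\lambda(\sigma-y_j)}\le\frac{\bar z}4a^{k-2}\sigma e^{-\lambda\max(\sigma-1,0)}\le\frac{\bar z}4a^{k-2}.$$
Finally, $R_k'\ge-\lambda R_k$. The total decrease is at most $(.619+.211+.004)\bar z$ for $k=3$, and at most $(.525+.177+.063)\bar z$ otherwise.

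For Part 3, note that $a^ke^{-\lambda Y}=\frac14a^{k-2}e^{-\lambda X}$ when $z=1$. By (6), it suffices to find $\gamma$ with $0\le\gamma\le\min(\Gamma,1)$ and $\omega(y_1)(1-\gamma)\le H$. Since $y_i\ge z_i$ and $\sum z_i=1$,
$$\Gamma\ge\frac1{4a^2}\sum_{i<j}z_iz_j(1+z_i+z_j)=\frac1{4a^2}\sum_iz_i(1-z_i)\big(\tfrac12+z_i\big).$$
We have $(1-z_i)(\frac12+z_i)\ge\frac12$ whenever $z_i\le\frac12$, and only $z_1=y_1$ can exceed $\frac12$. So $\gamma=.1767$ works if $y_1\le\frac12$. If $y_1=\frac12+h$, the same bound permits $\gamma=.1767(1-\frac h2-3h^2)$. Using $1-\omega\ge\lambda^2h^2$, we get
$$1-\omega(1-\gamma)=\gamma+(1-\omega)(1-\gamma)\ge.1767-.0884h+.36h^2\ge.171 .$$

For $y_1\ge.9$ we already have $\omega\le.74$. For $.86\le y_1\le.9$, the terms of $\Gamma$ with $i=1$ permit $\gamma=y_1(1-y_1)/(4am_1)$. Then $\omega\le.794$ and $\omega\gamma\ge.09/(4a\tilde m(.86))>.077$. □

**Lemma 3.4** Inequality (4) holds for all $k\ge8$.

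**Proof:** Let $\bar m$ be the average of the $m_i$, and let $\bar m+W$ be the average of the $q_i$. Then $W$ is symmetric, and $|W|\le b-\bar m$ with $b=.973$. Let $g(x)=\max(x,0)^k$. The arithmetic/geometric mean inequality gives $Q\le E\,g(\bar m+W)$.

Put
$$y=\frac{Y+\bar z}k\in\Big[\frac1k,1\Big],\qquad M=.842-.65y,\qquad c=b-M=.131+.65y .$$
By Lemma 3.2, $\bar m\le M+.65\bar z/k$. With $M_0=\min(\bar m,M)$, we therefore have $Q\le E\,g(M_0+W)+.65\bar z$.

The second divided difference $g[M_0-x,M_0,M_0+x]$ increases with $|x|$, because $g''$ is convex. A second divided difference of $g$ also increases in each node, because $g''$ is increasing. The symmetry of $W$ now gives
$$Q\le M^k+\frac{E\,W^2}{c^2}\,(T-M^k)+.65\bar z,\qquad T=\frac{b^k+g(2M-b)}2 .$$
Here $g(2M-b)\le(.711-1.3/k)^k<.012$, so $T\le T_k:=\frac12b^k+.006$.

The variable $\max(N,1)$ lies in $[1,k]$ and has mean $ky$, so its variance is at most $(k-ky)(ky-1)$. The variance of $N$ exceeds this by at most $2ky\bar z$. Also $(\frac1k\sum s_i)^2\le y(1-y)+\bar z/k$ by concavity. Part 4 of Lemma 3.2 yields
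$$E\,W^2\le\frac{\mathrm{Var}\,N}{4k^2}+.00805\Big(\frac1k\sum_i s_i\Big)^2\le(1-y)\Big(.2581y-\frac1{4k}\Big)+\frac{\bar z}k\Big(\frac y2+.009\Big).$$
Since $T\le\frac12$, $y/c^2\le2.94$, and $c\ge.131$, the last term adds at most $.13\bar z$ to $Q$. Thus
$$Q\le M^k+V_k(y)(T_k-M^k)+.78\bar z,\qquad V_k(y)=\frac{(1-y)(.2581y-\frac1{4k})}{(.131+.65y)^2}. \tag{7}$$
Appendix A shows that $M^k+V_k(y)(T_k-M^k)\le.16$. □

**Proof of Theorem 3.1:** For $k=1$, (4) is Part 1 of Lemma 3.2. For a non-exceptional clause with $k=2$,
$$Q\le.973\,m_1\le1-.84y_1-.027\cdot.16\le1-.84z .$$
Lemma 3.4 covers $k\ge8$. For $3\le k\le7$, Lemma 3.3 lets us pass to the completion, where we must show $Q_0+R_k(Y)\le.16$.

For $4\le k\le7$, by (5) it suffices that the polynomial in the following table be at most $B_ke^{\lambda X}$ for $X\ge0$. Here $B_k\le.64/a^{k-2}$.

| $k$ | upper bound on $.829+.255kX+\epsilon_k(1+X)$ | $B_k$ |
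|---|---|---|
| 4 | $.882+1.101X+.028X^2$ | .904 |
| 5 | $.952+1.487X+.090X^2$ | 1.075 |
| 6 | $1.059+1.951X+.193X^2+.003X^3$ | 1.279 |
| 7 | $1.2073+2.5015X+.3476X^2+.0094X^3$ | 1.521 |

Expand the exponential. For $k=4,5,6$, the differences are at least
$$.022-.161X+.460X^2,\qquad .123-.369X+.491X^2,\qquad .220-.621X+.498X^2,$$
and all three have negative discriminant. For $k=7$, the difference is at least
$$.3137-.9197X+.4749X^2+.2757X^3+.0741X^4 .$$
At $X=.6$ this exceeds $.0019$ and has derivative in $[0,.012]$. Its second derivative exceeds $.9$ for $X\ge0$, so it is positive.

There remains $k=3$. The completion of a non-exceptional clause has $y_1\ge.86$ or $X\ge.08$. We distinguish three cases.

*Case 1: $y_1\ge.86$.* The bound (5) is at most $.2103\,e^{-\lambda X}(.7565+.7815X)$. This decreases in $X$ and is below $.16$ at $X=0$.

*Case 2: $X\ge.42$.* The bound (5) is at most $.2103\,e^{-\lambda X}(.8455+.7815X)$. This decreases in $X$ and is below $.16$ at $X=.42$.

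*Case 3: $y_1\le.86$ and $.08\le X\le.42$.* Write
$$y=y_1,\qquad m=m_1,\qquad y_{2},y_3=\tfrac\sigma2\pm\delta,\qquad \mu=\tilde m(\sigma/2).$$
Then $y+\sigma=1+X$, so $y\ge.36$, $\sigma<1$, $y_2\le.71$, and $y_3<\frac12$. We have
$$Q_0=m_1m_2m_3+\tfrac14(m_3c_{12}+m_2c_{13}+m_1c_{23}).$$
The coefficient of $m_2$ is positive, since $c_{13}\ge-(1-y_1)(1-y_3)\ge-m_1m_3/.84^2$. We may therefore increase $m_2$ to $\tilde m(y_2)$, so that $m_2=\mu e^{-\lambda\delta}$ and $m_3=\mu e^{\lambda\delta}$.

Let $n=\max(m,.44)$. Since $m_3-m_2\le a-\tilde m(.71)<.44$, each $m_i$ is at most $(n+m_2+m_3)/2$. Considering the outcomes with $N=2$ and $N=3$ separately, we obtain
$$m_3P_{12}+m_2P_{13}+m_1P_{23}\le X\big(\tfrac n2+\mu\cosh\lambda\delta\big).$$
Also,
$$m_3y_1y_2+m_2y_1y_3+m_1y_2y_3=y\mu(\sigma\cosh\lambda\delta+2\delta\sinh\lambda\delta)+m\big(\tfrac{\sigma^2}4-\delta^2\big).$$
Now use $X-y\sigma=-(1-y)(1-\sigma)\le0$ and $\mu\ge m$. This gives
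$$Q_0\le\Psi(y,\sigma)+\tfrac14m(1-2\lambda y)\delta^2, \tag{8}$$
where
$$\Psi(y,\sigma)=m\mu^2-\frac14\Big(\mu(1-y)(1-\sigma)+\frac{m\sigma^2}4-\frac{n(y+\sigma-1)}2\Big).$$
Since $\delta\le y-\sigma/2\le\frac32(y-.36)$ and $m\le.58$, the last term of (8) is at most $.0002$.

We next show that $\Psi$ decreases in $\sigma$ throughout this range. Put $r=1-\sigma$. Then $\mu=\frac12e^{.52r}$, so $1+.52r\le2\mu$ and $\mu^2\ge.7067r$. Using $1-y\le m/.84$,
$$\frac{\partial\Psi}{\partial\sigma}=-\lambda m\mu^2+\frac{\mu(1-y)(1+.52r)}4+\frac{mr}8+\frac{n-m}8\le-.267m\mu^2+\frac{n-m}8 .$$
This is negative if $n=m$. If $n>m$, then $y>.6$, hence $r\ge.18$ and $\mu^2\ge.3$. As $m\ge m(.86)>.272$, it is again negative.

We may thus set $\sigma=1.08-y$. Then $m\mu^2=\frac18e^{.4368}\omega(y)$, and $\Psi\le.19347-\Lambda/4$, where
$$\Lambda=\mu(1-y)(y-.08)+\tfrac14m\sigma^2-.04n+.7738(1-\omega).$$
Write $y=\frac12+h$, so that $\mu\ge.622(1+.52h)$ and $\sigma=.58-h$.

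For $-.14\le h\le0$, we have $n=m\ge.5-.52h$. Multiplying out,
$$\Lambda\ge.1526+|h|\,(.05-.321|h|)\ge.1526 .$$
For $0\le h\le.36$, we have $m\ge.5-.64h$ and $n\le.5-h/6$. The four terms of $\Lambda$ are then at least
$$.1306+.1176h-.7126h^2,\quad .042-.1989h+.253h^2,\quad -.02+.0066h,\quad .8369h^2 .$$
Their sum is $.1526-.0747h+.3773h^2\ge.1489$.

Hence $\Psi\le.15625$, and $Q_0+R_3(Y)\le.15625+.0002+.00346<.16$. □

## 4 The Separation

In this section we combine Algorithm (1) with an optimal rounding for MAX NAE-SAT, following the hybrid approach of [2]. Write $\alpha=\alpha_{\rm NAE}$. By Theorem 2.1, $\alpha<.84$.

### 4.1 The second algorithm

Fix a MAX SAT instance and an optimal solution of its relaxation. For unit vectors, let $d(\boldsymbol u,\boldsymbol v)=(1-\boldsymbol u\cdot\boldsymbol v)/2$, which we call their *distance*. Form the following finite list of configurations:

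- for each clause $C$, the Gram matrix of $\boldsymbol v_0$ and its literal vectors, with value $z_C$;
- each pair among those vectors, with value equal to its distance;
- a pair at distance $3/4$, with value $3/4$.

Apply Lemma 2.2 and the separating hyperplane theorem. For every $\eta>0$, they give a finitely supported distribution on odd functions $f$ such that $E_f\mathrm{val}_f(R)\ge\alpha z-\eta$ for every $(R,z)$ in the list.

**Algorithm (2)** Draw $f:\mathbb R^n\to[-1,1]$ from this distribution, and draw a matrix $Z$ with $n$ rows and independent standard Gaussian entries. Give $\boldsymbol v_0$ and each variable independent signs with means $f(Z\boldsymbol v_i)$. Set a variable true if its sign differs from that of $\boldsymbol v_0$.

We need only the existence of this rounding, since we are bounding an integrality ratio. The estimates for it below hold up to an additive $O(\eta)$. We omit this term and let $\eta\to0$ at the end.

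Because $f$ is odd, negated literals are treated consistently. So Algorithm (2) satisfies each clause with probability at least $\alpha z_C$.

### 4.2 Analysis

**Theorem 4.1** $\displaystyle \alpha_{\rm SAT}\ge\alpha_{\rm NAE}+\frac{.84-\alpha_{\rm NAE}}{1000}\ge\alpha_{\rm NAE}+4\cdot10^{-7}$.

The remaining ingredient is the following lemma.

**Lemma 4.2** Algorithm (2) satisfies each exceptional clause with probability at least $\alpha z+.001$.

**Proof:** By Hermite expansion, the signs given to two vectors with inner product $\rho$ have correlation
$$F(\rho)=\sum_{j\text{ odd}}a_j\rho^j,\qquad a_j\ge0,\quad\sum_j a_j\le1 .$$
Vectors at distance $d$ get different signs with probability $p(d)=(1-F(1-2d))/2$. Let $\Delta(d)=p(d)-\alpha d$. This function is concave on $[0,\frac12]$, convex on $[\frac12,1]$, and nonnegative at every distance in our list.

Take seven vectors equally spaced along a half circle, and give the last the sign opposite to the first. Some consecutive pair gets different signs. Hence $p(d^*)\ge\frac16$ at $d^*=(2-\sqrt3)/4<.067$; equivalently, $F(\sqrt3/2)\le\frac23$. With $p(0)\ge0$, $p(\frac12)=\frac12$, and concavity, we get
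$$\Delta(d)\ge\min(1.6d,\ .08)\qquad(0\le d\le\tfrac12). \tag{9}$$

Next, $G(x)=F(\sqrt x)/\sqrt x$ is convex, and $G(\frac34)\le.77$. The pair at distance $3/4$ gives $G(\frac14)\ge3\alpha-2$. For $x\le\frac14$, convexity therefore implies
$$G(x)\ge(\tfrac32-2x)(3\alpha-2)-.77(\tfrac12-2x).$$
Put $\phi(\rho)=.16-.445\rho+.5\rho^3$. For $0\le\rho\le\frac13$, we obtain
$$2\Delta\Big(\frac{1+\rho}2\Big)\ge\phi(\rho)+(.84-\alpha)(1-3.5\rho+6\rho^3)\ge\phi(\rho). \tag{10}$$
On this interval $\phi$ is decreasing, and $\phi(\frac13)>.03$.

Now take three of the vectors belonging to a clause, possibly including $\boldsymbol v_0$, with distances $d_1\le d_2\le d_3$. Under the local distribution, their signs are not all equal with probability $\nu=(d_1+d_2+d_3)/2\le1$. Under Algorithm (2), this happens with probability
$$\alpha\nu+\tfrac12\big(\Delta(d_1)+\Delta(d_2)+\Delta(d_3)\big), \tag{11}$$
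and in that event the clause is satisfied.

For an exceptional 2-clause, use $\boldsymbol v_0$ and the two literals. Then $\nu=z$ and $.005<z-y_1\le d_1\le\frac23$. By (9) and (10), $\Delta(d_1)\ge.008$, so (11) is at least $\alpha z+.004$.

For an exceptional 3-clause, use the three literals. Then $\nu=z-t$, where $t=\Pr[N=3]\le X/2<.04$. For any two of the literals, at least one is true with probability at least $z-y_1>.14$, and both are true with probability at most $X<.08$. Hence $d_1>.06$.

If $d_1\le\frac12$, then by (9) the probability (11) is at least $\alpha z-.84t+.04>\alpha z+.006$.

If $d_1>\frac12$, we use the convexity of $\Delta$. The mean distance is $(1+\rho)/2$ for some $\rho$ with $0\le\rho\le(1-4t)/3$. By (10), the probability (11) is at least
$$\alpha z-.84t+\tfrac34\phi\Big(\frac{1-4t}3\Big).$$
This expression decreases in $t$, and at $t=.04$ it equals $\alpha z+.00118\ldots$. □

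**Proof of Theorem 4.1:** Use Algorithm (1) with probability $.001$, and Algorithm (2) otherwise. By Theorem 3.1, a non-exceptional clause is satisfied with probability at least
$$(.999\alpha+.00084)\,z_C .$$
By Lemma 4.2, an exceptional clause is satisfied with probability at least $.999(\alpha z_C+.001)$, which is no smaller.

Summing over the clauses and letting $\eta\to0$, we find that the optimum is at least $.999\alpha+.00084$ times the value of the relaxation. The instance was arbitrary, so the first inequality follows. The second follows from Theorem 2.1. □

## References

[1] T. Asano, An improved analysis of Goemans and Williamson's LP-relaxation for MAX SAT, *Theoretical Computer Science* 354, 2006.

[2] T. Asano and D. P. Williamson, Improved approximation algorithms for MAX SAT, *J. Algorithms* 42, 2002.

[3] A. Avidor, I. Berkovitch, and U. Zwick, Improved approximation algorithms for MAX NAE-SAT and MAX SAT, In *Proc. 3rd Workshop on Approximation and Online Algorithms*, 2005.

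[4] D. Bakry and M. Ledoux, Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, *Invent. Math.* 123, 1996.

[5] C. Borell, The Brunn–Minkowski inequality in Gauss space, *Invent. Math.* 30, 1975.

[6] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick, On the mysteries of MAX NAE-SAT, arXiv:2009.10677.

[7] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick, Separating MAX 2-AND, MAX DI-CUT and MAX CUT, arXiv:2212.11191.

[8] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick, No polynomial-time 7/8-approximation algorithm for MAX SAT, assuming UGC and P ≠ NP, arXiv:2611.38240, 2026.

[9] B. Deng, A 5/6-approximation algorithm for general weighted MAX-SAT, arXiv:2612.14603, 2026.

[10] U. Feige and M. Langberg, The RPR² rounding technique for semidefinite programs, *J. Algorithms* 60, 2006.

[11] U. Feige and G. Schechtman, On the optimality of the random hyperplane rounding technique for MAX CUT, *Random Structures and Algorithms* 20, 2002.

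[12] M. X. Goemans and D. P. Williamson, New 3/4-approximation algorithms for the maximum satisfiability problem, *SIAM J. Discrete Math.* 7, 1994.

[13] J. Håstad, Some optimal inapproximability results, *J. ACM* 48, 2001.

[14] M. Lewin, D. Livnat, and U. Zwick, Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems, In *Proc. 9th IPCO*, 2002.

[15] OpenAI, The Unique Games Theorem, preprint, github.com/openai/math, 2026.

[16] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, In *Proc. 40th STOC*, 2008.

[17] P. Raghavendra and D. Steurer, How to round any CSP, In *Proc. 50th FOCS*, 2009.

[18] U. Zwick, Outward rotations: a tool for rounding solutions of semidefinite programming relaxations, with applications to MAX CUT and other problems, In *Proc. 31st STOC*, 1999.

## Appendix

## A The Bound for Long Clauses

We verify that $M^k+V_k(y)(T_k-M^k)\le.16$ in Eq. (7), for $k\ge8$ and $1/k\le y\le1$.

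The function $V_k$ is a concave quadratic in $1/(.131+.65y)$. It vanishes at $y=1$ and at $y_0=1/(1.0324k)$. Hence it increases and then decreases, and its maximum is
$$V_k^*=\frac{.2581(1-y_0)^2}{3.124\,(.131+.65y_0)}<.631 .$$
The expression to be bounded is increasing in each of $M^k$, $V_k$, and $T_k$.

For a range $k_1\le k\le k_2$, cut the range of $y$ at the points listed below. All of them lie to the left of the maximum of $V_{k_2}$. On each piece, make the following replacements:

- Replace $T_k$ by $T_{k_1}$.
- Replace $M^k$ by the value of $M^{k_1}$ at the left endpoint. On the first piece use $.463\cdot.842^{k_1}$ instead, which is valid because $y\ge1/k$.
- Replace $V_k$ by the value of $V_{k_2}$ at the right endpoint. On the last piece use $V^*_{k_2}$ instead.

| $k$ | cut points | bounds on the successive pieces |
|---|---|---|
| 8 | .155, .185, .21, .235 | .1571, .1586, .1583, .1582, .1596 |
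| 9 | .15, .18, .21 | .1517, .1517, .1550, .1591 |
| 10 | .15, .19 | .1507, .1528, .1582 |
| 11 | .13, .17 | .1320, .1462, .1577 |
| 12–13 | .13, .17 | .1413, .1516, .1586 |
| 14–16 | .14 | .1510, .1589 |
| 17–21 | .12 | .1383, .1550 |
| 22–29 | none | .1467 |
| 30–∞ | none | .1436 |

Every entry is below $.16$.
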